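# Which Choices Matter in Envy Cycle Elimination?

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round, the envy cycle elimination (ECE) algorithm selects a good, selects an unenvied agent to receive it, and eliminates all envy cycles. We ask how much welfare can be guaranteed by the best possible use of only some of these choices, for $n$ agents with normalized utilities.

Our main result is that for $n\ge3$, choosing the agents and the cycles is worthless in the worst case. There is an additive instance, with the goods in a fixed and known order, on which every execution loses a factor of almost $n^2$ in utilitarian welfare and an arbitrarily large factor in egalitarian welfare. The proof constructs a *synchronizing* list of goods, which drives all executions to the same envy order.

Choosing the goods, by contrast, is enough to reach the optimal orders, $\Theta(\sqrt n)$ for utilitarian loss or $\Theta(n)$ for egalitarian loss. This holds for subadditive utilities, provided that the first $n$ rounds serve each agent once, even if an adversary selects all later recipients. Finally, for additive utilities, choosing both goods and agents gives an egalitarian loss of at most $n$. This determines the egalitarian price of EF1 up to an additive one.

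## 1 Introduction

When indivisible goods are divided, some envy is often unavoidable. A standard goal is therefore *envy-freeness up to one good (EF1)*: any envy toward an agent should disappear once a suitable good is removed from her bundle. The *envy cycle elimination (ECE)* algorithm of Lipton et al. [2004] achieves EF1 by repeatedly giving a good to an unenvied agent and letting agents trade bundles along cycles of envy. It works no matter which good, which unenvied agent, and which cycles are selected.

Celine and Suksompong [2026] proposed spending this freedom on welfare. They evaluate a selection rule, or *heuristic*, by its *strong price*, the worst-case ratio between the optimal welfare and the welfare obtained. Without a heuristic, the strong utilitarian price is $n^2$ and the strong egalitarian price is infinite. Selecting the agent and the good greedily lowers the former to $\Theta(n)$. Selecting only the agent greedily leaves it at $n^2$, and selecting only the good greedily gives $n^2-n+1$.

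These last two bounds concern two specific rules. They leave open whether the failure comes from being greedy or from lacking the other choice. The distinction matters because one of the choices is often unavailable: goods may be delivered on a fixed schedule, or agents may come forward in an order that the allocator cannot influence. We therefore ask what the *best* heuristic can guarantee when it controls only one of the two choices.

The answers turn out to be opposite. For goods, greediness is to blame, and a better rule is optimal up to a constant factor. For agents, once there are at least three of them, no rule improves on arbitrary choices, even with full knowledge of the future and unlimited computation.

### 1.1 Our results

Table 1 displays the best strong prices achievable with each kind of control.

| The heuristic selects | Utilitarian | Egalitarian |
|---|---|---|
| Nothing [Celine and Suksompong, 2026] | $n^2$ | $\infty$ |
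| Agents and cycles ($n\ge3$) | $n^2$ | $\infty$ |
| Goods | $\Theta(\sqrt n)$ | $2n-3$ to $2n-1$ |
| Agents and goods | $\Theta(\sqrt n)$ | $n-1$ to $n$ |

*Table 1: Optimal strong prices for normalized additive utilities. In the third row, there are at least $n$ goods and the first $n$ rounds serve each agent once. The two entries of a row may require different heuristics.*

In Section 3, we study heuristics for agents. Such a heuristic starts with considerable freedom: if the first $n$ goods are valuable to everyone and ranked alike, it can hand them out in any of $n!$ ways. We show that for $n\ge3$, a list of $O(n^2)$ goods of negligible value destroys all of this freedom. Whatever agents and cycles are selected, each agent $i<n$ ends up envying agent $i+1$ (Theorem 3.2). The second row of Table 1 follows (Theorem 3.1). The assumption $n\ge3$ is necessary, since for two agents the optimal strong utilitarian price is $2$ rather than $4$.

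In Section 4, we establish the third row, with upper bounds that also hold for subadditive utilities. For that class, the previous bounds on the *best* ECE allocation were $O(n)$ and $m-n+1$, where $m$ is the number of goods. We also give a polynomial-time heuristic whose two prices are simultaneously $O(n)$. It improves on arbitrary choices in both objectives for every $n\ge3$, which answers an open question of Celine and Suksompong. Any heuristic with a finite egalitarian price has utilitarian price at least $n-1$, so this is optimal up to constant factors.

In Section 5, we allow both choices and obtain egalitarian price at most $n$ for additive utilities. The best previous upper bound that we know of was $2n-1$, even for arbitrary EF1 allocations, against a lower bound of $n-1$ [Celine et al., 2023].

### 1.2 Further related work

The utilitarian price of EF1 is $\Omega(\sqrt n)$ [Bei et al., 2021] and $O(\sqrt n)$ [Barman et al., 2020]. The algorithm behind the upper bound repeatedly replaces bundles and uses ECE only to complete the allocation, so it does not bound the price of ECE. We borrow its split into low and high optimal welfare, and its count of the bundles that meet each optimal bundle. Matchings were used for $O(n)$-approximations of egalitarian welfare under subadditive utilities by Khot and Ponnuswami [2007] and Chaudhury et al. [2021], and Lemma 4.4 follows that approach.

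Goods arriving in a known order are the subject of temporal fair division [He et al., 2019; Elkind et al., 2025]. There, EF1 can be maintained without reallocation for two agents but not for three. ECE permits trades of bundles and always maintains EF1, so those impossibility results do not apply to it. The term "synchronizing" comes from automata theory [Černý, 1964]. Recent work on ECE also addresses strategic agents [Amanatidis et al., 2026] and running time [Suksompong, 2026].

## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has a monotone utility function $u_i$ with $u_i(\emptyset)=0$, which is *normalized* so that $u_i(M)=1$. Utilities are additive except in Section 4, where we only require them to be *subadditive*: $u_i(S\cup S')\le u_i(S)+u_i(S')$.

An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of $M$, and a *partial allocation* may omit goods. We write $\mathrm{UW}(\mathcal A)=\sum_i u_i(A_i)$ and $\mathrm{EW}(\mathcal A)=\min_i u_i(A_i)$, and denote their maxima over all allocations by $\mathrm{MUW}$ and $\mathrm{MEW}$. Agent $i$ *envies* agent $j$ if $u_i(A_i)<u_i(A_j)$.

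We use the version of ECE studied by Celine and Suksompong [2026]. It starts from empty bundles. In each *round*, an unallocated good is added to the bundle of an unenvied agent. Then, as long as there is an envy cycle, one is eliminated by giving each agent on it the bundle that she envies. We regard bundles as objects that grow and change hands. Three facts are immediate:

- There is no envy cycle at the end of a round.
- No agent's utility ever decreases.
- If $g$ is the last good added to a bundle $B$ of the final allocation $\mathcal A$, then the holder of $B\setminus\{g\}$ was unenvied at that time, so

$$u_i(B\setminus\{g\})\le u_i(A_i)\quad\text{for all } i\in N. \tag{1}$$

A heuristic knows the entire instance and the execution so far. We distinguish three kinds.

- An **agent heuristic** receives the goods in an order that is part of the instance. It selects the unenvied agent in each round, and we also let it select the cycles.
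- A **good heuristic** is told the recipient and selects the good. Following Celine and Suksompong, the recipient in round $i\le n$ is agent $i$, who is unenvied because her bundle is still empty. Later recipients are unenvied agents selected by an adversary, who also selects the cycles. We assume $m\ge n$, adding worthless goods if necessary.
- A **full heuristic** selects both the good and the unenvied agent, while an adversary selects the cycles.

The *strong utilitarian price* of a heuristic is the supremum of $\mathrm{MUW}/\mathrm{UW}(\mathcal A)$ over all instances with $n$ agents and all allocations $\mathcal A$ that it may produce. The *strong egalitarian price* is defined analogously, with $0/0=1$ and $x/0=\infty$ for $x>0$. The *(weak) price* of EF1, or of ECE, instead uses the best EF1 or ECE allocation of each instance.

## 3 Heuristics for agents

Our main result is that no agent heuristic has a better strong price than ECE with arbitrary choices.

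**Theorem 3.1.** *Let $n\ge3$ and $\varepsilon>0$. There is an additive instance with $2n^2+7n+1$ goods, in a fixed order, such that:*

*(a) some allocation gives every agent utility at least $1-\varepsilon$;*

*(b) every execution of ECE in this order gives agent $n$ utility at most $1/n+\varepsilon$, and every other agent utility at most $\varepsilon$.*

*Consequently, every agent heuristic has strong utilitarian price $n^2$ and strong egalitarian price $\infty$.*

### 3.1 Synchronizing the executions

Rescaling an agent's utilities does not affect envy, so we ignore normalization for now. A *list* is a sequence of goods together with their values, and a *run* on a list is any execution of ECE that allocates the goods in that order.

An ordering $(a_1,\dots,a_n)$ of the agents is an *envy order* of a partial allocation if $a_\ell$ does not envy $a_k$ whenever $k<\ell$. We say that $a_k$ is in *position* $k$. Let $\Pi(L)$ be the set of all envy orders of the outcomes of all runs on a list $L$. This set is nonempty because outcomes have no envy cycles.

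**Theorem 3.2.** *For every $n\ge3$, there is a list $L$ of $2n^2+5n+1$ goods with $\Pi(L)=\{(1,2,\dots,n)\}$.*

Since the envy order is unique, every run on this list ends with agent $i$ envying agent $i+1$ for all $i<n$.

We build the list in stages. To *append* goods with integer values to a list, we first scale the list so that each agent's total value for it is below $1$. An agent then prefers one bundle to another whenever its new goods are worth more to her.

Our first lemma describes what happens when $n$ large goods arrive. The *spread* of agent $i$ in a partial allocation $\mathcal A$ is $\sigma_i=\max_{j,k}\,(u_i(A_j)-u_i(A_k))$.

**Lemma 3.3.** *Suppose that a run has reached $\mathcal A$ at the start of a round, and the next goods $b_1,\dots,b_n$ satisfy $u_i(b_k)>\sigma_i$ for all $i,k$.*

*(a) These goods are added to $n$ different bundles.*

*(b) Suppose also that, for some permutation $\rho$, we have $u_i(b_k)-u_i(b_\ell)>\sigma_i$ for all $i$ whenever $\rho(k)>\rho(\ell)$. Then no cycle arises in these rounds, and the recipients $(a_1,\dots,a_n)$ form an envy order of $\mathcal A$. The only envy order afterward has $a_k$ in position $\rho(k)$ for each $k$.*

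*Proof.* Call a bundle *served* once it has received one of these goods. Every agent strictly prefers every served bundle to every unserved one. Hence, while an unserved bundle remains, the holders of served bundles are envied. This proves (a).

For (b), consider the first cycle to arise, if any. It cannot involve both served and unserved bundles, since the holder of a served bundle does not envy an unserved one. It cannot involve only served bundles, since all agents rank these identically. It cannot involve only unserved bundles, since $\mathcal A$ has no cycle. So no cycle arises.

When $a_k$ receives $b_k$, she is unenvied, and $a_k,\dots,a_n$ still hold their bundles from $\mathcal A$. Thus $(a_1,\dots,a_n)$ is an envy order of $\mathcal A$. At the end, $a_k$ envies $a_\ell$ exactly when $\rho(k)<\rho(\ell)$. ∎

In particular, we can *swap two positions*. To do so, let $\rho$ be their transposition and append $n$ goods, the $k$-th of which is worth $\rho(k)$ to everyone. Every envy order of the new list arises from one of the old list by exchanging the agents in those positions.

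Swaps only rename the possibilities. The next lemma rules some of them out.

**Lemma 3.4.** *For $n\ge3$, there is a list $E$ of $n+1$ goods such that no order in $\Pi(E)$ has agent $2$ in position $2$ and agent $1$ in position $3$.*

*Proof.* The list is $x_1,\dots,x_n,d$, with the following values.

| | $x_1$ | $x_2$ | $x_3$ | $x_k$ for $k\ge4$ | $d$ |
|---|---|---|---|---|---|
| Agent 1 | 6 | 4 | 2 | $10k$ | 3 |
| Agent 2 | 4 | 6 | 2 | $10k$ | 5 |
| Every other agent | 6 | 2 | 4 | $10k$ | 0 |

By Lemma 3.3(a), the goods $x_1,\dots,x_n$ go to different bundles. Call the bundles containing $x_1,x_2,x_3$ *small*. Everyone prefers every other bundle to every small bundle, even if the latter contains $d$. It follows that $d$ is added to a small bundle, that the same three agents hold the small bundles throughout the last round, and that these agents occupy the first three positions of every final envy order.

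Suppose that such an order begins with $(j,2,1)$, where $j\ge3$. Then at the end, agent 1 envies neither agent 2 nor agent $j$, and agent 2 does not envy agent $j$. We consider three cases.

*Case 1: $d$ is added to $\{x_1\}$.* Agents 1 and $j$ both strictly prefer $\{x_1\}$ to the other small bundles, and at least one of them does not hold it. Its holder is therefore envied and cannot receive $d$.

*Case 2: $d$ is added to $\{x_2\}$.* Agent 2 strictly prefers $\{x_2\}$ to the other small bundles. Since its holder is unenvied, the holder is agent 2, and she keeps $\{x_2,d\}$ until the end. Agent 1 values this bundle at $7$ and the other small bundles at $6$ and $2$. So she envies agent 2, a contradiction.

*Case 3: $d$ is added to $\{x_3\}$.* The holder of $\{x_3\}$ is unenvied, so agent $j$ has utility at least $4$ at this moment. At the end, agent 1 holds her favorite small bundle, which is $\{x_1\}$. Agent 2 prefers $\{x_3,d\}$ to $\{x_2\}$ and does not envy agent $j$, so she holds $\{x_3,d\}$. Agent $j$ is left with $\{x_2\}$, which she values at $2$. Her utility has decreased, a contradiction. ∎

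Lemma 3.4 excludes only a small fraction of the orders. To amplify it, we use a list that pulls a designated agent to the front, and that fails only if she is in position 2 or beyond a chosen cutoff.

**Lemma 3.5.** *Let $s\in N$ and $3\le r\le n$. There is a list $G(s,r)$ of $n+2$ goods with the following property. If $L'$ is obtained by appending $G(s,r)$ to $L$, then for every $\pi\in\Pi(L')$ there is $(a_1,\dots,a_n)\in\Pi(L)$ such that:*

*(i) $\pi$ has $a_k$ in position $k$ for every $k>r$;*

*(ii) if $s\in\{a_1,a_3,\dots,a_r\}$, then $\pi$ begins with $(s,a_2)$;*

*(iii) otherwise, $\pi$ begins with $a_1$.*

*Proof.* Call the agents other than $s$ *ordinary*. The list is $b_1,\dots,b_n,p,q$. Everyone values $b_k$ at $4k$. Ordinary agents value $p$ at $5$ and $q$ at $2$, while $s$ values $p$ at $4r-3$ and $q$ at $4r-6$.

Fix a run whose outcome has envy order $\pi$. By Lemma 3.3(b), the recipients of $b_1,\dots,b_n$ form an order $(a_1,\dots,a_n)\in\Pi(L)$. Let $B_k$ denote the bundle containing $b_k$. Only $a_1$ is now unenvied, so $p$ is added to $B_1$. The rankings become

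$$\begin{aligned}
\text{ordinary agents:}\quad& B_2\prec B_1\prec B_3\prec\dots\prec B_r\prec B_{r+1}\prec\dots\prec B_n,\\
\text{agent } s\text{:}\quad& B_2\prec B_3\prec\dots\prec B_r\prec B_1\prec B_{r+1}\prec\dots\prec B_n.
\end{aligned}$$

Everyone ranks $B_2$ last, so $a_2$ lies on no cycle and envies all other agents. Hence $q$ is added to $B_2$, and the rankings become

$$\begin{aligned}
\text{ordinary agents:}\quad& B_1\prec B_2\prec B_3\prec\dots\prec B_r\prec B_{r+1}\prec\dots\prec B_n,\\
\text{agent } s\text{:}\quad& B_3\prec\dots\prec B_r\prec B_1\prec B_2\prec B_{r+1}\prec\dots\prec B_n.
\end{aligned}$$

In both rounds, everyone ranks $B_{r+1},\dots,B_n$ at the top and in the same order. These bundles never change hands, and (i) follows. Note also that every cycle must contain $s$, since the ordinary agents share a ranking.

Suppose that $s\in\{a_1,a_3,\dots,a_r\}$. At the end of the round of $p$, she holds one of $B_1,B_3,\dots,B_r$. It must be $B_1$, as otherwise she and the ordinary holder of $B_1$ would envy each other. Once $q$ is added, nobody envies $s$, so there is no cycle. Moreover, $s$ envies $a_2$, who envies every other ordinary agent. This proves (ii).

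Otherwise, $s$ is $a_2$ or one of $a_{r+1},\dots,a_n$. She then lies on no cycle in the round of $p$, so the ordinary agent $a_1$ keeps $B_1$. Once $q$ is added, everyone else prefers her own bundle to $B_1$, while $a_1$ envies everyone. This proves (iii). ∎

We can now assemble the synchronizing list.

*Proof of Theorem 3.2.* At each step, "order" refers to an element of $\Pi$ for the list built so far.

1. Start with $E$ and swap positions 1 and 3. By Lemma 3.4, no order begins with $(1,2)$.
2. Append $G(2,n)$. An order beginning with agent 1 would have to come from case (iii) of Lemma 3.5, with $a_1=1$ and $a_2=2$. This is excluded by Step 1, so no order begins with agent 1.
3. Swap positions 1 and 2, so that agent 1 is never in position 2. Append $G(1,n)$. Case (ii) always applies, so every order begins with agent 1.
4. Swap positions 1 and 2, so that agent 1 is always in position 2.

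Next, for $r=n,n-1,\dots,3$, append $G(r,r)$ and then swap positions 1 and $r$. We claim that before the step for $r$, every order has agent 1 in position 2 and agent $k$ in position $k$ for all $k>r$. This is true for $r=n$. If it is true for $r$, then agent $r$ is in one of the positions $1,3,\dots,r$. After $G(r,r)$, every order therefore begins with $(r,1)$ and is unchanged beyond position $r$. The swap establishes the claim for $r-1$.

After the step for $r=3$, the only order is $(2,1,3,\dots,n)$, and a last swap gives $(1,\dots,n)$. We have used $E$, then $n$ lists from Lemma 3.5 and $n+2$ swaps. The number of goods is $(n+1)+2n(n+2)=2n^2+5n+1$. ∎

### 3.2 Welfare consequences

Once the envy order is known, two more groups of goods can be steered to the wrong agents.

*Proof of Theorem 3.1.* Let $T\ge n$ be a large integer. To the list of Theorem 3.2, append goods $c_1,\dots,c_n,h_1,\dots,h_n$ with the following values:

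- $u_n(c_k)=T+k$, and $u_i(c_k)=k$ for $i<n$.
- $u_i(h_{i+1})=T$ for $i<n$, and $u_i(h_k)=n$ for all other pairs $(i,k)$.

Consider any run. By Theorem 3.2 and Lemma 3.3(b), agent $k$ receives $c_k$ for each $k$. At that point, everyone strictly prefers the bundles of higher-indexed agents, and all spreads are below $n$.

We show by induction that $h_k$ goes to agent $k$ and creates no cycle. Just before $h_k$ is allocated, agent $k$ envies agents $1,\dots,k-1$, each of whom has an extra good worth more than her earlier spread. She also envies agents $k+1,\dots,n$. So she must receive $h_k$. Afterward, no agent $i\le k$ envies an agent $j>k$. Nor does she envy an agent $j<i$, since she values $h_j$ and $h_i$ equally. Hence $(k+1,\dots,n,1,\dots,k)$ is an envy order, and there is no cycle.

Now fix $n$ and let $T\to\infty$. Each agent $i<n$ obtains $O(1)$ out of a total value of $T+O(1)$, and agent $n$ obtains $T+O(1)$ out of $nT+O(1)$. After normalization, this gives (b). For (a), give $c_1,\dots,c_n$ to agent $n$ and $h_{i+1}$ to each agent $i<n$, and allocate the other goods arbitrarily.

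Letting $\varepsilon\to0$ yields both lower bounds. The matching upper bound of $n^2$ holds for all ECE allocations [Celine and Suksompong, 2026, Proposition 3.1]. ∎

With two agents, the choice of recipient does help.

**Proposition 3.6.** *For $n=2$ and additive utilities, the optimal strong utilitarian price of an agent heuristic is $2$.*

*Proof.* The upper bound uses the segmentation idea of He et al. [2019]. Scan the goods in order, maintaining two sets that are empty at the start of each segment. As long as one set is weakly worse than the other for both agents, put the next good in such a set. When this fails, the agents strictly prefer different sets; assign each her preferred set and start a new segment. If the last segment is unfinished, assign its sets so as to maximize welfare.

Each segment $S$ contributes welfare at least $(u_1(S)+u_2(S))/2$. Hence $\mathrm{UW}\ge1\ge\mathrm{MUW}/2$.

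Giving each good to the agent who is assigned its set is a valid run. Indeed, finished segments contribute no envy, so the holder of a set that is weakly worse for both agents is unenvied. After every round, either such a set exists or the allocation is envy-free. Thus no cycle arises.

We prove a lower bound of $n$ for every $n$. Take $n$ consecutive groups of $n$ goods. Agent $i$ values each good in group $i$ at $T$ and every other good at $1$. By induction using Lemma 3.3(a), every bundle receives one good from each group, and all spreads are zero after each group. After normalization, every run has $\mathrm{UW}=1$, while $\mathrm{MUW}\to n$ as $T\to\infty$. ∎

## 4 Heuristics for goods

We now let the heuristic select only the goods. Running times assume that the utility of any bundle can be queried.

**Theorem 4.1.** *Suppose that utilities are subadditive and $m\ge n$.*

*(a) Some good heuristic has strong utilitarian price at most $4\lceil\sqrt n\rceil$. It runs in polynomial time for additive utilities. Every heuristic has strong utilitarian price $\Omega(\sqrt n)$.*

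*(b) Some polynomial-time good heuristic has strong egalitarian price at most $2n-1$. Every good heuristic has strong egalitarian price at least $2n-3$.*

*(c) Some polynomial-time good heuristic has strong utilitarian price at most $8n/3$ and strong egalitarian price at most $8n-4$. Every heuristic with finite strong egalitarian price has strong utilitarian price at least $n-1$.*

*All lower bounds hold for additive utilities.*

The proof uses three lemmas. The first applies to every execution.

**Lemma 4.2.** *Let $\mathcal A$ be an ECE allocation, and let $S$ be a set with $u_i(g)\le u_i(A_i)$ for all $g\in S$. Then $u_i(S)\le(2n-1)u_i(A_i)$. If $S$ meets at most $q$ bundles, then also $u_i(S)\le2q\,u_i(A_i)$.*

*Proof.* For a bundle $B$ with last good $g$, inequality (1) gives
$$u_i(S\cap B)\le u_i(B\setminus\{g\})+u_i(S\cap\{g\})\le2u_i(A_i).$$
For agent $i$'s own bundle, we have $u_i(S\cap A_i)\le u_i(A_i)$. Sum over the bundles that meet $S$. ∎

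It is therefore enough to keep each bundle of a desired allocation from being scattered. The next heuristic does so by load balancing.

**Lemma 4.3.** *For every allocation $(X_1,\dots,X_n)$, there is a good heuristic whose output $\mathcal A$ has the following property. For each $k\in\{1,\dots,n\}$, all but at most $k-1$ agents satisfy $u_i(X_i)\le2\lceil n/k\rceil\,u_i(A_i)$.*

*Proof.* Call the sets $X_i$ *piles*. For each nonempty pile $X_i$, reserve agent $i$'s most valuable good in it for round $i$, and *attach* her initial bundle to $X_i$. Attachments are permanent and move with the bundles. A pile is *open* while it contains a good that is neither allocated nor reserved.

In a round without a reserved good, let $B$ be the recipient's bundle. If $B$ is not attached to an open pile, attach it to an open pile with the fewest attached bundles. Then add to $B$ an unreserved good from its open pile. An open pile exists in such a round: during the first $n$ rounds because $m\ge n$, and afterward because no reserved goods remain.

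Piles never reopen, so each bundle is attached to at most one open pile at any time. If at least $k$ piles are open when an attachment is made, then the selected pile has at most $\lfloor(n-1)/k\rfloor+1=\lceil n/k\rceil$ attached bundles afterward. All other new attachments go to the at most $k-1$ piles that are open at the first moment when fewer than $k$ are open.

Every bundle that meets a pile is attached to it. Hence all but at most $k-1$ piles meet at most $\lceil n/k\rceil$ bundles. Because of her reserved good, agent $i$ values $A_i$ at least as much as any single good in $X_i$. Lemma 4.2 completes the proof. ∎

Our second heuristic makes deliberate choices only in the first $n$ rounds. For $\delta=0$, it is the maximum-weight matching algorithm of Barman et al. [2020, Lemma 1].

**Lemma 4.4.** *For every rational $\delta\in[0,1]$, there is a polynomial-time good heuristic whose output satisfies*
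$$\mathrm{EW}(\mathcal A)\ge\frac{\delta\cdot\mathrm{MEW}}{2n-1}\qquad\text{and}\qquad\mathrm{UW}(\mathcal A)\ge\frac{1-\delta}{2}.$$

*Proof.* Define $w_i(g)=u_i(\{h\in M:u_i(h)\le u_i(g)\})$. By a *matching* we mean an assignment of distinct goods $\mu_1,\dots,\mu_n$ to the agents. Let $\tau\le1$ be the maximum of $\min_i w_i(\mu_i)$ over all matchings. If $\mathrm{MEW}>0$, matching each agent with her best good in an egalitarian optimum shows that $\tau\ge\mathrm{MEW}$. The same inequality is trivial otherwise.

Let $C_i=\{g:w_i(g)\ge\delta\tau\}$. Among the matchings with $\mu_i\in C_i$ for all $i$, take one that maximizes $W=\sum_i u_i(\mu_i)$. Both matching problems can be solved in polynomial time. The heuristic allocates $\mu_i$ in round $i$ and continues arbitrarily.

Since $u_i(A_i)\ge u_i(\mu_i)$, Lemma 4.2 gives $(2n-1)u_i(A_i)\ge w_i(\mu_i)\ge\delta\tau$. This is the egalitarian bound.

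For the utilitarian bound, note first that $\mathrm{UW}(\mathcal A)\ge W$. If $M\setminus C_i$ is nonempty and $g$ is agent $i$'s best good in it, then $u_i(M\setminus C_i)\le w_i(g)<\delta$. Hence $u_i(C_i)\ge1-\delta$ for every $i$.

By linear programming duality for bipartite matching, there are numbers $\alpha_i\in\mathbb R$ and $\beta_g\ge0$ such that:

- $\alpha_i+\beta_g\ge u_i(g)$ for all $g\in C_i$, with equality for $g=\mu_i$;
- $\beta_g=0$ for every unmatched good $g$.

In particular, $W=\sum_i\alpha_i+\sum_g\beta_g$. We consider two cases.

*Case 1: some $\alpha_i$ is negative.* Take $i$ with the smallest $\alpha_i$. Every $g\in C_i$ has $\beta_g>0$, so it is matched to some agent $j$, and $u_j(g)=\alpha_j+\beta_g\ge\alpha_i+\beta_g\ge u_i(g)$. Summing over $g\in C_i$ gives $W\ge u_i(C_i)\ge1-\delta$.

*Case 2: all $\alpha_i$ are nonnegative.* Let $\Lambda$ consist of the last good of each final bundle, so that $|\Lambda|\le n$. By (1),
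$$1-\delta\le u_i(C_i)\le n\,u_i(A_i)+\sum_{g\in\Lambda\cap C_i}u_i(g)\le n\,u_i(A_i)+n\alpha_i+\sum_g\beta_g.$$
Averaging over $i$ gives $1-\delta\le\mathrm{UW}(\mathcal A)+W\le2\,\mathrm{UW}(\mathcal A)$. ∎

*Proof of Theorem 4.1.* **(a)** Let $k=\lceil\sqrt n\rceil$, so that $\lceil n/k\rceil\le k$. If $\mathrm{MUW}<2k$, use Lemma 4.4 with $\delta=0$, which gives $\mathrm{UW}(\mathcal A)\ge1/2$. Otherwise, apply Lemma 4.3 to a utilitarian optimum. Each exceptional agent contributes at most $1$ to the optimum, so
$$\mathrm{MUW}\le(k-1)+2k\,\mathrm{UW}(\mathcal A)\le\mathrm{MUW}/2+2k\,\mathrm{UW}(\mathcal A).$$
In both cases the ratio is at most $4k$. For additive utilities, an optimum is found by giving each good to an agent who values it most. The lower bound is the $\Omega(\sqrt n)$ utilitarian price of EF1 [Bei et al., 2021].

**(b)** The upper bound is Lemma 4.4 with $\delta=1$. For the lower bound, we may assume $n\ge3$. Call agents $2,\dots,n-1$ *guards*, and let $T=4n$. There is a good $h$, a private good $p_i$ for each guard $i$, and $2n-3$ *common* goods. The values are as follows:

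- Guard $i$ values $p_i$ at $T$ and each common good at $T^2$.
- Agent $n$ values each common good at $1$.
- Each agent's value for $h$ brings her total to $T^3$, and all other values are zero.

All totals are equal, so we may work without normalizing. Everyone prefers $h$ to all other goods combined, and agent 1 values nothing else. Giving $h$ to agent 1, $p_i$ to guard $i$, and the common goods to agent $n$ yields egalitarian welfare $2n-3$.

Let the adversary always select the unenvied agent of lowest index after round $n$. We show that the egalitarian welfare is then at most $1$. The recipient of $h$ keeps it, so we may assume that she is agent 1. Agent 1 then never envies anyone and lies on no cycle. Along an envy edge among agents $2,\dots,n$, the number of common goods held does not decrease, and it strictly increases if the edge leaves agent $n$. Hence agent $n$ lies on no cycle either.

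Suppose that agent $n$ is about to receive a second common good. This is after round $n$, so every guard is envied. Among the guards with the fewest common goods, one is envied by no guard, because there is no cycle. She must be envied by agent $n$, so every guard holds at least two common goods. But then $2(n-2)+1=2n-3$ common goods have already been allocated, a contradiction. Thus agent $n$ obtains utility at most $1$.

**(c)** The upper bounds are Lemma 4.4 with $\delta=1/4$, together with $\mathrm{MUW}\le n$. For the lower bound, take goods $g_1,\dots,g_n$. Each agent $i<n$ values $g_i$ at $\varepsilon$ and $g_{i+1}$ at $1-\varepsilon$, and agent $n$ values $g_n$ at $1$. The only allocation with positive egalitarian welfare gives $g_i$ to agent $i$ for every $i$. Its utilitarian welfare is $1+(n-1)\varepsilon$, whereas $\mathrm{MUW}\ge(n-1)(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

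A full heuristic can imitate a good heuristic, skipping any worthless goods that were added, so these upper bounds apply to full heuristics for all $m$. Since $8n/3<n^2$ for $n\ge3$, part (c) improves on both strong prices of unguided ECE for every such $n$.

## 5 Heuristics for both agents and goods

By Theorem 4.1, once the goods are under control, selecting the agents as well can save at most a constant factor in either price. For egalitarian welfare and additive utilities, we now show that this factor tends to $2$.

**Theorem 5.1.** *Suppose that utilities are additive. For every allocation $(X_1,\dots,X_n)$, there is a full heuristic that gives each agent $i$ utility at least $u_i(X_i)/n$. Consequently, the optimal strong egalitarian price of a full heuristic, the weak egalitarian price of ECE, and the egalitarian price of EF1 all lie in $[n-1,n]$.*

The proof refines the round-robin argument of Celine et al. [2023] by re-sorting the agents before each pass. It then allocates the picks in reverse, as in Lemma 3.4 of Celine and Suksompong [2026]. Unlike in their lemma, cycles may occur, and we show that they do no harm.

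*Proof.* Add worthless goods so that $m=Rn$ for an integer $R$. Rounds that allocate these goods change no utilities and can be skipped. We partition the goods into $R$ *layers*, where layer $t$ contains one good $y_{i,t}$ for each agent $i$.

For layer 1, consider the matchings that give each agent $i$ a good at least as valuable to her as every good in $X_i$. Take one of maximum total value. No agent prefers an unmatched good to her own.

For layer $t\ge2$, sort the agents in non-increasing order of the number of goods of $X_i$ that lie in earlier layers. In this order, each agent picks a favorite remaining good. By construction,

$$u_i(y_{i,t})\ge u_i(y_{j,s})\quad\text{for all } i,j \text{ and all } s>t. \tag{2}$$

Suppose that agent $i$ is the $r$-th to pick in layer $t\ge2$. The sets $X_j$ are disjoint, so at most $(t-1)n/r$ goods of $X_i$ lie in earlier layers. The number of goods of $X_i$ that are gone at her turn is therefore at most
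$$\frac{(t-1)n}{r}+r-1\le(t-1)n,$$
where the inequality holds because $(t-1)n\ge r$. Hence $y_{i,t}$ is worth at least as much to her as the $((t-1)n+1)$-th best good of $X_i$, if that good exists. The same is true for $t=1$. Splitting $X_i$ into consecutive groups of $n$ goods in order of value, we obtain

$$\sum_{t=1}^R u_i(y_{i,t})\ge\frac{u_i(X_i)}{n}. \tag{3}$$

The heuristic processes the layers in the order $R,R-1,\dots,1$. While processing layer $t$, it repeatedly gives $y_{i,t}$ to an unenvied agent $i$ who has not yet been served in this layer. We maintain three invariants:

- Every bundle contains exactly one good from each layer $s>t$.
- Served agents hold bundles with exactly one good from layer $t$, and waiting agents hold bundles with none.
- Agent $i$ has utility at least $\sum_{s>t}u_i(y_{i,s})$ if she is waiting, and at least $\sum_{s\ge t}u_i(y_{i,s})$ if she is served.

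By (2), a served agent does not envy a waiting one: compare her good from layer $s-1$ with the good from layer $s$ in the waiting agent's bundle, for each $s>t$. This has two consequences. First, since there is no cycle at the start of a round, some waiting agent is unenvied, so the heuristic can proceed. Second, no cycle contains both served and waiting agents, so eliminating cycles preserves the invariants.

When layer 1 is finished, (3) gives the claimed utilities. Taking $(X_1,\dots,X_n)$ to be an egalitarian optimum bounds all three prices by $n$. They are at least $n-1$ because the egalitarian price of EF1 is at least $n-1$ [Celine et al., 2023, Theorem 8]. ∎

## 6 Conclusion

The two main choices in ECE have very different value. With at least three agents, a fixed order of goods can neutralize every choice of recipients and cycles, so that the best execution meets the same worst-case bounds as an arbitrary one. Control over the goods, with each agent served once at the start, already yields prices of optimal order.

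Lemma 3.5 relies on all cycles being eliminated after each round. ECE remains EF1 if cycles may be left in place while some agent is unenvied [Suksompong, 2026], and we have not determined whether a synchronizing list exists for that variant. The lower bound of $n$ in the proof of Proposition 3.6 still applies there, because no cycle arises in that instance, so goods remain the more valuable choice. It would also be interesting to find the length of the shortest synchronizing list, and to close the gap between $n-1$ and $n$ in Theorem 5.1.
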